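# Tail Information and the Limits of Performance-Based CVaR Regularization

Claude

*Autonomous unpublished manuscript*

Performance-based regularization (PBR) seeks to improve the sample average approximation (SAA) of a CVaR portfolio problem by bounding the sample variance of the estimated CVaR. We bound how much this constraint can achieve. It belongs to a class of *tail rules*, whose output is determined by at most $K$ of the $n$ observations, provided that the other losses stay below a threshold. For iid normal scale-mixture returns, we prove a finite-sample lower bound on the whole distribution of the distance to the efficient frontier, for every tail rule that is invariant under repackaging of the assets. The bound assigns the rule an explicit effective sample size, whose leading constant is sharp for normal returns at the usual confidence levels.

Two consequences follow when the number of assets $p$ grows with $p=o(n)$, the mean return is known, and the regularization level is chosen in hindsight from $e^{o(p)}$ preset values. For normal returns and 95% CVaR, the constraint removes asymptotically at most 3.2% of the error of SAA. For Student returns with finite variance, level $\beta\to1$ and $n(1-\beta)\gg\log n$, the best of these portfolios and SAA is asymptotically optimal if and only if $p=o(n(1-\beta))$. We also give lower bounds for rules without invariance and for an estimated return constraint.

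*Key words:* portfolio optimization, regularization, conditional value-at-risk, lower bounds, censoring

## 1. Introduction

Keeping only the extremes of a sample is an old way to save on measurement, and its statistical price is known. Suppose that $Z=\theta\xi+\text{noise}$, where $\xi$ and the noise are independent standard normals. If $Z$ is recorded only when $\xi$ exceeds $a_\beta=\Phi^{-1}(\beta)$, the fraction of the Fisher information about $\theta$ that survives is

$$I(\beta)=\mathbb E[\xi^2;\ \xi>a_\beta]=1-\beta+a_\beta\varphi(a_\beta).\tag{1}$$

A two-sided version of this calculation underlies selective genotyping [Lander and Botstein (1989)]. It assumes that the selection criterion is fixed before the data arrive.

An investor who minimizes sample Conditional Value-at-Risk (CVaR) also keeps only extremes. Her selection criterion, however, is the loss of a portfolio found by searching the entire sample in $p$ dimensions. One might hope that a suitable regularizer turns this search into extra information. We show that (1) remains the limit.

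Our starting point is the performance-based regularization (PBR) model of Ban, El Karoui and Lim (2018). Given returns $X_1,\dots,X_n\in\mathbb R^p$ and $\beta\in(1/2,1)$, put $\eta=1-\beta$ and $k=n\eta$. In its convex form, PBR on the objective is

$$\begin{aligned}\min_{w\in\mathcal W,\ \alpha,\ z}\quad&\alpha+\frac1k\sum_{i=1}^nz_i\\ \text{s.t.}\quad&z_i\ge0,\quad z_i\ge-w^\top X_i-\alpha,\quad i=1,\dots,n,\\&\frac{1}{n(n-1)\eta^2}\sum_{i=1}^n(z_i-\bar z)^2\le U.\end{aligned}\tag{PBR}$$

We write $\hat w_U$ for its portfolio, where $0<U\le\infty$. Then $\hat w_\infty$ is the SAA portfolio of Rockafellar and Uryasev (2000). The feasible set, assumed nonempty, is one of

$$\mathcal W_0=\{w:w^\top1_p=1\},\qquad \mathcal W_\mu=\{w\in\mathcal W_0:w^\top\mu=R\},\qquad \mathcal W_{\hat\mu}=\{w\in\mathcal W_0:w^\top\hat\mu_n=R\},$$

where $\mu$ and $\hat\mu_n$ are the true and sample means. Ban et al. also allow a second constraint, on the sample variance of $w^\top\hat\mu_n$, and compare the two constraints empirically. Our lower bounds concern (PBR) without the second constraint. We return to it in Sec. 5.

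The paper has three contributions. First, we prove a finite-sample lower bound for all invariant tail rules, under iid normal scale-mixture returns. It holds at every mean and covariance matrix, and it requires no smoothness or convexity of the rule. We extend it to rules without invariance, in a worst-case form, and to normal returns with the feasible set $\mathcal W_{\hat\mu}$.

Second, for normal returns, fixed $\beta\ge0.85$ and $1\ll p\ll n$, we show that (1) is the exact optimal efficiency of invariant tail rules of size $(\eta+o(1))n$. SAA nearly attains it when the return constraint is absent or uses the true mean. At $\beta=0.95$, at most 3.2% of its error can be removed.

Third, Ban et al. prove asymptotic optimality for fixed $p$ and $\beta$. We show how far this extends for Student returns with known mean, when $\beta\to1$, $k\gg\log n$ and $1\ll p\ll n$. The threshold is $p=o(k)$. Choosing $U$ from $e^{o(p)}$ preset values does not move it.

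### 1.1. Survey of literature

Lim et al. (2011) document the fragility of sample CVaR portfolios. Caccioli et al. (2015) compute the high-dimensional error of SAA for normal returns by the nonrigorous replica method. El Karoui et al. (2011) prove fixed-dimension central limit theorems for SAA and PBR, recommend the Markowitz portfolio for elliptical returns, and leave open the choice of an optimal penalty. Zhou and Yuan (2026) study efficient estimation of portfolio weights with spectral risk measures. Our bound is not restricted to minimizers of a risk measure.

The closest impossibility result is that of Lam (2021). He shows that smooth, vanishing modifications of SAA cannot improve its limiting optimality gap in fixed dimension. Within a narrower family of distributions, we allow regularization of any strength, finite samples and growing dimension. Worst-case lower bounds for CVaR optimization, such as that of Levy et al. (2020), construct distributions that are hard for every method. Ours hold even for normal returns, where a method that uses the whole sample does much better.

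Several ingredients of the proofs are borrowed. Conditioning on a region that is determined by the points inside it is the stopping-set idea of stochastic geometry [Zuyev (1999), Baldin and Reiß (2016)]. Lemma 1 adapts the classical invariance calculation for least squares. Lemma 3 is a Chernoff-type version of the violation bounds of scenario optimization [Campi and Garatti (2008, 2023)]. The normal upper bounds use standard M-estimation arguments [Hjort and Pollard (1993), He and Shao (2000)]. The step that we believe is new converts an upper bound on the violation probability into a lower bound on estimation error.

**Notation.** The standard normal density and distribution function are $\varphi$ and $\Phi$. For $S\subseteq\{1,\dots,n\}$, write $X_S=(X_i)_{i\in S}$. We put $\mathrm{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

## 2. Motivation: PBR Depends Only on the Tail

Throughout, $p\le n$ and the returns are iid of the form

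$$X_i=\mu+\tau_i\Sigma^{1/2}g_i,\qquad g_i\sim\mathcal N(0,I_p).\tag{2}$$

Here $\Sigma$ is positive definite, and $\tau_i>0$ is independent of $g_i$ with $\mathbb E\tau_i^2<\infty$. The model includes normal returns and Student returns with $\nu>2$ degrees of freedom. Let $G(a)=\mathbb E\Phi(a/\tau_1)$.

Put $\sigma^2(w)=w^\top\Sigma w$. Let $s^2(w)$ be the least value of $\sigma^2$ among portfolios with the same budget and true mean as $w$. We measure error by the relative excess variance

$$r(w)=\frac{\sigma^2(w)}{s^2(w)}-1.$$

Under (2), the true CVaR is $-w^\top\mu+c_\beta\sigma(w)$ for a constant $c_\beta>0$. The distance from $w$ to the mean-CVaR frontier, along the risk axis, is therefore $c_\beta s(w)(\sqrt{1+r(w)}-1)$.

Let $\mathcal H=\{x:x^\top1_p=x^\top\mu=0\}$. Its dimension $d$ is $p-1$ or $p-2$, and we assume $d\ge2$. For real $D\ge1$, define

$$F_D(t)=\mathbb P(\chi^2_d/\chi^2_D\le t),$$

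where the two variables are independent. For normal returns, the error of the sample minimum-variance portfolio on $\mathcal W_\mu$ has distribution function $F_{n-d}$. This is the usual least-squares law [see, e.g., Frahm and Memmel (2010)]. It becomes $F_{n-d+1}$ if the observations are centered at the true mean. Thus $F_{M-d+1}$ describes the accuracy that $M$ complete normal observations provide.

**Definition 1 (Tail rule).** A *tail rule of size $K$* specifies, for each $S$ with $|S|\le K$, a Borel set $B_S$ of values of $X_S$ and Borel functions $w_S:B_S\to\mathcal W_0$ and $\alpha_S:B_S\to\mathbb R$. The sets

$$A_S=\{X_S\in B_S,\ \ -w_S^\top X_i<\alpha_S\text{ for all }i\notin S\}$$

must be pairwise disjoint in $(\mathbb R^p)^n$. On $A_S$ the rule *succeeds* and returns $(\hat w,\hat\alpha)=(w_S,\alpha_S)$. If no $A_S$ occurs, we set $r(\hat w)=\infty$.

The rule is *invariant* if the following holds for every invertible matrix $T$ with $T1_p=1_p$ and $T\mu=\mu$. Applying $T$ to each observation preserves $B_S$ and $\alpha_S$, and changes $w_S$ to $T^{-\top}w_S$.

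A tail rule may inspect all $n$ observations to find $S$, and it may know $\mu$. Invariance says that offering the same investment opportunities through different funds does not alter the position taken. It holds for any criterion with a unique optimizer that is expressed through portfolio returns, budget and mean alone.

**Proposition 1.** *Let $K=\lfloor k\rfloor+p<n$ and fix $U\in(0,\infty]$. For each of the three feasible sets, almost surely (PBR) has at most one solution, and at most $K$ of its losses are greater than or equal to $\alpha$. For $\mathcal W_0$ and $\mathcal W_\mu$, the model agrees almost surely with an invariant tail rule of size $K$, which succeeds when a solution exists.*

*Proof.* See Appendix A.

## 3. The Effective Sample Size of Tail Rules

Define $h(a)=aG'(a)/G(a)$, with $h(0)=0$.

**Theorem 1 (Finite-sample lower bound).** *Assume (2), and let $\hat w$ come from an invariant tail rule of size $K$, where $d\le K\le n$. The following hold for every $\Sigma$ and $t>0$.*

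*(a) With $M=K+0.3(n-K)$,*
$$\mathbb P(r(\hat w)\le t)\le F_{M-d+1}(t)\ \mathbb P(\text{success}).$$

*(b) Let $K/n<\gamma<1/2$ and*
$$M=K+(n-K)\sup_{a\ge G^{-1}(1-\gamma)}h(a).$$
*Then*
$$\mathbb P(r(\hat w)\le t)\le F_{M-d+1}(t)+3np\,e^{-n\,\mathrm{kl}(K/n,\gamma)}.$$

*Sketch of the proof.* For a fixed $S$, invariance forces $r(w_S)$ to be conditionally a noncentral chi-square ratio. Selecting $S$ multiplies this density by $G(a)^{n-|S|}$, where $a$ is the standardized threshold. The factor favors portfolios of low true variance, and it is the only way in which the discarded observations help. After the conditioning, $a$ is proportional to $(1+r)^{-1/2}$. Differentiation then shows that a discarded observation is worth $h(a)$ retained ones. Finally, disjointness of the sets $A_S$ forces $a$ to be large with high probability. The full proof is in Appendices B.1 and B.2.

**Remark (Calibration).** Suppose that one of $N$ preset rules is selected by any method, including cross-validation or knowledge of $\Sigma$. By the union bound, the selected portfolio satisfies (b) with the right side multiplied by $N$. A value of $U$ stored in $b$ bits corresponds to $N=2^b$.

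### 3.1. Rules without invariance

Norm constraints and short-sale bans break invariance. No bound at every $\Sigma$ can cover all such rules, since a fixed portfolio may happen to be optimal. A worst-case bound does hold.

**Theorem 2.** *Drop invariance from Theorem 1. For each of (a) and (b) and each $t>0$, there is a positive definite $\Sigma$ at which the stated inequality holds with $F_{M+1}$ in place of $F_{M-d+1}$.*

*Proof.* See Appendix B.3.

This covers SAA and PBR with fixed $L_1$, $L_2$ or no-short-sale constraints, as explained at the end of Appendix A.

### 3.2. An estimated return constraint

With the feasible set $\mathcal W_{\hat\mu}$, the solution also depends on the average of the discarded observations. This average adds little information. Let

$$I_+(\beta)=I(\beta)+\varphi(a_\beta)^2/\beta.$$

**Theorem 3.** *Let returns be normal, fix $\beta\in[0.85,1)$ and $\varepsilon>0$, and let $p/n\to0$. Put $M=(I_+(\beta)+\varepsilon)n$. There is $c>0$ such that, for all large $n$ and all $\mu,\Sigma,R,U,t$, the solution of (PBR) on $\mathcal W_{\hat\mu}$ satisfies*
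$$\mathbb P(r(\hat w_U)\le t)\le F_{M-d+1}(t)+e^{-cn}.$$

*Proof.* See Appendix B.4.

## 4. Asymptotic Limits of SAA and PBR Solutions

In this section $p\to\infty$, $p/n\to0$ and $\log N=o(p)$. The set $\mathcal U\subset(0,\infty]$ is deterministic, has $N$ elements and contains $\infty$.

### 4.1. Normal returns

Let $I_0(\beta)=\varphi(a_\beta)^2/(1-\beta)$.

**Theorem 4 (Sharp efficiency bound).** *Let returns be normal and fix $\beta\in[0.85,1)$.*

*(a) Any $N$ invariant tail rules of a common size $(\eta+o(1))n$ satisfy*
$$\min_{l\le N}r(\hat w^{(l)})\ge(1-o_P(1))\frac{d}{nI(\beta)}.$$

*(b) Some invariant tail rule of size $(\eta+o(1))n$ has error $(1+o_P(1))\,d/(nI(\beta))$. This rule uses $\mu$ and the least variance attainable at one target return.*

*(c) Let $\mathcal W$ be $\mathcal W_\mu$ or $\mathcal W_0$. In the second case, assume that the efficient frontier does not change with $n$ and that the true CVaR attains its minimum. Then $r(\hat w_\infty)=(1+o_P(1))\,d/(nI_0(\beta))$. Consequently,*
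$$\frac{\min_{U\in\mathcal U}r(\hat w_U)}{r(\hat w_\infty)}\ge\frac{I_0(\beta)}{I(\beta)}-o_P(1).$$

*Proof.* See Appendix C.1.

On $\mathcal W_\mu$ the value $s(w)$ is constant, so the same ratio bounds the excess true CVaR. By (a), no other penalty can do better as long as it yields an invariant tail rule of this size.

### 4.2. Student returns

**Theorem 5 (Threshold for asymptotic optimality).** *Let returns be multivariate Student with fixed $\nu>2$. Suppose that $\beta\to1$ and $k/\log n\to\infty$. On $\mathcal W_0$ or $\mathcal W_\mu$,*
$$\min_{U\in\mathcal U}r(\hat w_U)\ge(1-o_P(1))\frac{p}{(\nu+1)k+\nu p}.$$
*On $\mathcal W_\mu$, the left side tends to zero in probability if and only if $p/k\to0$. In that case the error of SAA already tends to zero.*

*Proof.* See Appendix C.2.

In particular, if $k=o(p)$, the relative excess variance is at least $1/\nu-o_P(1)$, even though $n/p\to\infty$.

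## 5. Numerical Values and Discussion

Table 1 evaluates the constants. The sample minimum-variance portfolio has efficiency one on this scale.

**Table 1. Asymptotic efficiencies for normal returns.**

| $\beta$ | SAA, $I_0$ | Best tail rule, $I$ | Largest error reduction, $1-I_0/I$ | Bound for $\mathcal W_{\hat\mu}$, $I_+$ |
|---|---|---|---|---|
| 0.90 | 0.308 | 0.325 | 5.21% | 0.359 |
| 0.95 | 0.213 | 0.220 | 3.14% | 0.231 |
| 0.975 | 0.137 | 0.140 | 2.09% | 0.143 |
| 0.99 | 0.071 | 0.072 | 1.35% | 0.073 |

These values separate the two constraints of Ban et al. Their second constraint bounds $w^\top\hat\Sigma_nw$, where $\hat\Sigma_n$ is the sample covariance matrix, so it uses every observation. Imposed alone at its tightest feasible level, it returns the sample minimum-variance portfolio. In the setting of Theorem 4, with $\mathcal W_\mu$ and $\beta=0.95$, it therefore removes about 79% of the error of SAA. The constraint on the objective removes at most 3.2%.

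Theorem 1(a) is also informative at the sample sizes that Ban et al. study. It gives $\mathbb E[r(\hat w_U)\mid\text{success}]\ge d/(M-d-1)$ for every fixed $U$.

**Table 2. Mean error for normal returns on $\mathcal W_\mu$, with $n=120$, $\beta=0.95$ and $d=p-2$.**

| $p$ | Lower bound for (PBR) | Sample minimum variance, exact |
|---|---|---|
| 5 | 0.075 | 0.026 |
| 10 | 0.209 | 0.073 |
| 41 | 1.349 | 0.494 |

The results do not contradict the Sharpe ratios reported by Ban et al. Market returns need not follow (2), and a Sharpe ratio can rise through a movement along the frontier. Also, for $\mathcal W_{\hat\mu}$ we bound the error itself and make no claim about its ratio to the error of SAA.

## 6. Conclusion

For iid normal scale mixtures, an invariant tail rule has an effective sample size that can be bounded without knowing its objective function. In the normal setting of Theorem 4, SAA is within a few percent of the best such rule. A larger improvement requires information from the body of the sample, or prior information that breaks invariance.

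## Appendix A: Proof of Proposition 1

**Size.** Write $L_i=-w^\top X_i$. Slater's condition holds because $z=0$ is feasible for large $\alpha$. At a solution there are therefore multipliers $q_i\ge0$ for $z_i\ge L_i-\alpha$, multipliers $q_i'\ge0$ for $z_i\ge0$, and $\lambda\ge0$, with

$$q_i+q_i'=\frac1k+\lambda(z_i-\bar z),\qquad\sum_iq_i=1,\qquad\sum_iq_i\tilde X_i=0.$$

Here $\tilde X_i$ is the projection of $X_i$ onto the direction space of $\mathcal W$, whose dimension we call $d'\ge1$.

Every solution has $\min_iz_i=0$. Otherwise, raising $\alpha$ and lowering all $z_i$ by a small $\delta$ changes the objective by $\delta(1-n/k)<0$. Hence $1/k-\lambda\bar z\ge0$. If $z_i>0$, it follows that $q_i>0$, so $z_i=L_i-\alpha$. Thus $z_i=(L_i-\alpha)^+$ for all $i$.

If $m$ of the $z_i$ are positive, then

$$1\ge\sum_{z_i>0}q_i=\frac mk+\lambda(n-m)\bar z\ge\frac mk.$$

Almost surely no hyperplane contains $p+1$ observations. So at most $\lfloor k\rfloor+p$ losses reach $\alpha$.

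**Uniqueness.** Conditionally on $\mathcal W$, any $n-1$ observations have a joint density. The arguments below involve at most $K\le n-1$ observations at a time. Fix one set of multipliers, which is valid for all solutions.

Suppose $\lambda>0$. Two minimizers of the Lagrangian have vectors $z$ that differ by a constant. Since $\min_iz_i=0$, all solutions have the same $z$, and hence the same $\alpha$. They then have the same losses on the support of $q$. Almost surely any $d'$ of the $\tilde X_i$ are linearly independent. The relation $\sum q_i\tilde X_i=0$ therefore forces this support to have more than $d'$ elements, and these determine $w$.

Suppose $\lambda=0$. Let $J_0=\{i:0<q_i<1/k\}$ and $J_1=\{i:q_i=1/k\}$. All solutions have $L_i=\alpha$ on $J_0$. If $|J_0|>d'$, these equations almost surely determine $(w,\alpha)$. The alternative $|J_0|\le d'$ has probability zero. Indeed, if $J_1$ is empty, it gives a linear dependence among at most $d'$ points. If $J_1$ is nonempty, it places $\sum_{J_1}\tilde X_i$ in an affine set of dimension less than $d'$ determined by the points of $J_0$.

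**Tail structure.** Let $(\mathrm P_S)$ be (PBR) with the constraints $z_i\ge L_i-\alpha$ deleted for $i\notin S$. Let $B_S$ consist of the data for which $(\mathrm P_S)$ has a unique solution and this solution has $L_i\ge\alpha$ throughout $S$. Call its components $w_S$ and $\alpha_S$. These objects are semialgebraic, hence Borel.

On $A_S$, this solution is feasible for (PBR). It is thus the unique solution of (PBR), and $S=\{i:L_i\ge\alpha\}$. So the sets $A_S$ are disjoint. Conversely, deleting strictly slack constraints from a convex program preserves a unique solution, so every unique solution with at most $K$ such losses arises in this way.

The substitution $(w,X_i)\mapsto(T^{-\top}w,TX_i)$ preserves all losses and constraints, which proves invariance. For $\mathcal W_{\hat\mu}$ the same statements hold, except that $B_S$, $w_S$ and $\alpha_S$ also depend on the average of the observations outside $S$. $\square$

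If $\mathcal W$ is any fixed closed convex subset of $\mathcal W_0$, the size bound still holds, since it uses only optimality in $(\alpha,z)$. Selecting the solution of least Euclidean norm, in both (PBR) and $(\mathrm P_S)$, then gives a tail rule by the same deletion argument.

## Appendix B: Proofs of Results in Sec. 3

### B.1. Three lemmas

We work with $y=\log(1+r)$. The density of $\log(1+\chi_d^2/\chi_D^2)$ is

$$b_D(y)\propto(1-e^{-y})^{d/2-1}e^{-Dy/2},\qquad y>0.$$

It is log-concave because $d\ge2$.

**Lemma 1.** *Take $j$ independent observations of the form (2), whose scales $\tau_i$ may have different laws. Let $(B,w,\alpha)$ be a set and two functions of these observations, invariant as in Definition 1. If $j<d$, then $B$ is empty. If $j\ge d$, there is a $\sigma$-field $\mathcal F$, determined by these observations and their scales, with the following properties.*

1. *The event $B$ is $\mathcal F$-measurable up to a null set. On $B$, so are $\alpha$, $s(w)$, $w^\top\mu$ and the returns $w^\top X_1,\dots,w^\top X_j$.*
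2. *On $B$, the conditional density of $y=\log(1+r(w))$ given $\mathcal F$ is $b_{j-d+1}(y)\Lambda(y)$, with $\Lambda$ positive, continuous and nondecreasing.*

*Proof.* Let the rows of $C_2$ be a $\Sigma$-orthonormal basis of $\mathcal H$. Let the rows of $C_1$ be such a basis of its $\Sigma$-orthogonal complement. Put $Y_i=C_1X_i$ and $Z_i=C_2X_i$. A portfolio $w=C_1^\top c+C_2^\top v$ has $c\ne0$, and

$$w^\top X_i=c^\top Y_i+v^\top Z_i,\qquad w^\top\mu=c^\top C_1\mu,\qquad s(w)=\|c\|,\qquad r(w)=\|v\|^2/\|c\|^2.$$

Since $C_21_p=C_2\mu=0$, every map $(Y,Z)\mapsto(Y+T_1Z,T_2Z)$ with $T_2$ invertible fixes $1_p$ and $\mu$.

If $j<d$, choose $z_0\ne0$ orthogonal to every $Z_i$. The map $(Y,Z)\mapsto(Y+cz_0^\top Z,Z)$ fixes the data but changes the portfolio with coordinates $(c,v)$. This contradicts invariance at any point of $B$.

Now let $j\ge d$. Stack the observations as rows:

$$\mathbf Y=1_j(C_1\mu)^\top+\operatorname{diag}(\tau)\mathbf Y^\circ,\qquad\mathbf Z=\operatorname{diag}(\tau)\mathbf Z^\circ.$$

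The matrices $\mathbf Y^\circ$ and $\mathbf Z^\circ$ are independent and standard normal. Define

$$\Xi=\mathbf Z^{\circ\top}\mathbf Z^\circ,\qquad Q=\mathbf Z^\circ\Xi^{-1/2},\qquad\Gamma=Q^\top\mathbf Y^\circ,\qquad E=(I_j-QQ^\top)\mathbf Y^\circ.$$

Let $\mathcal F$ be generated by $(\tau,Q,E)$. By rotational invariance, $\Xi$, $\Gamma$ and $\mathcal F$ are independent. The matrix $\Xi$ is standard Wishart with $j$ degrees of freedom, and $\Gamma$ is standard normal.

One of the maps above sends the data to

$$\mathbf Y-\mathbf Z\Xi^{-1/2}\Gamma=1_j(C_1\mu)^\top+\operatorname{diag}(\tau)E,\qquad\mathbf Z\Xi^{-1/2}=\operatorname{diag}(\tau)Q.$$

These transformed data are $\mathcal F$-measurable. So are their membership in $B$ and the output $(c,v',\alpha)$ on them. By invariance, the output on the original data has the same $c$, $\alpha$ and portfolio returns, and has

$$v=\Xi^{-1/2}(v'-\Gamma c).$$

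This proves property 1. It also gives $r(w)=\zeta^\top\Xi^{-1}\zeta$, where $\zeta=(v'-\Gamma c)/\|c\|$ is conditionally $\mathcal N(v'/\|c\|,I_d)$ and independent of $\Xi$.

For every fixed $x\ne0$, the ratio $\|x\|^2/(x^\top\Xi^{-1}x)$ has law $\chi^2_{j-d+1}$ [Muirhead (1982), Theorem 3.2.12]. Hence $r(w)$ is conditionally a Poisson mixture over $l\ge0$ of the ratios $\chi^2_{d+2l}/\chi^2_{j-d+1}$. In the variable $y$, the $l$th component has density proportional to $b_{j-d+1}(y)(1-e^{-y})^l$. This proves property 2. $\square$

The next lemma extends the likelihood-ratio ordering to a ratio that is monotone only on an initial interval.

**Lemma 2.** *Let $D\ge1$, and let $F$ be the distribution function of $b=b_D$. Let $f$ be a positive continuous probability density on $(0,\infty)$, and let $y_1\ge0$. Suppose that $f/b$ is nondecreasing on $(0,y_1]$ and that $e^{(n+1)y/2}f(y)$ is nondecreasing everywhere. Then, for all $x>0$,*
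$$\int_0^xf\le F(x)+3np\int_{y_1}^\infty f.$$

*Proof.* The case $y_1=0$ is trivial. Otherwise put $P_1=\int_{y_1}^\infty f$. The two hypotheses give

$$1-P_1\le\frac{f(y_1)F(y_1)}{b(y_1)},\qquad P_1\ge\frac{2f(y_1)}{n+1}.$$

Let $b^*=\sup b$. By log-concavity, $b/F$ is nonincreasing and $b/(1-F)$ is nondecreasing. Comparing with the mode on each side gives $b\ge b^*F(1-F)$, a standard one-dimensional isoperimetric bound [cf. Bobkov (1999)].

A density on $(0,\infty)$ bounded by $b^*$ has mean at least $1/(2b^*)$. With $\psi$ the digamma function, the mean of $b$ is

$$\psi\Big(\frac{D+d}2\Big)-\psi\Big(\frac D2\Big)\le\frac d2\,\psi'(1/2)<2.5d.$$

Together these inequalities give

$$(1-P_1)(1-F(y_1))\le\frac{f(y_1)}{b^*}\le2.5\,d(n+1)P_1\le2.5\,np\,P_1.$$

Finally, the likelihood-ratio ordering on $(0,y_1]$ yields

$$\int_0^xf\le P_1+(1-P_1)\frac{F(x\wedge y_1)}{F(y_1)}\le P_1+F(x)+(1-P_1)(1-F(y_1)).\qquad\square$$

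**Lemma 3.** *For any tail rule of size $K\ge1$, let $V$ be the probability that a new observation $X$ has $-\hat w^\top X\ge\hat\alpha$. If $K/n<\gamma<1$, then*
$$\mathbb P(\text{success},\ V>\gamma)\le e^{-n\,\mathrm{kl}(K/n,\gamma)}.$$

*Proof.* Let $\pi=K/(n\gamma)$. Independently for each $i$, keep $X_i$ with probability $\pi$, and otherwise replace it by $X_i+L1_p$. A replacement lowers the loss of every portfolio by $L$. Let $V_S$ be the value of $V$ at $(w_S,\alpha_S)$.

As $L\to\infty$, the probability that all indices in $S$ are kept and the modified sample lies in $A_S$ tends to

$$\pi^{|S|}\,\mathbb E\big[1_{B_S}(1-\pi V_S)^{n-|S|}\big].$$

By disjointness, these numbers sum to at most one. For the original sample, $\mathbb P(A_S\mid X_S)=1_{B_S}(1-V_S)^{n-|S|}$, and $V_S<1$. Hence

$$\sum_S\mathbb E\Big[1_{A_S}\,\pi^{|S|}\Big(\frac{1-\pi V_S}{1-V_S}\Big)^{n-|S|}\Big]\le1.$$

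When $V_S>\gamma$, the weight is at least $\pi^K\big(\frac{1-\pi\gamma}{1-\gamma}\big)^{n-K}=e^{n\,\mathrm{kl}(K/n,\gamma)}$. $\square$

### B.2. Proof of Theorem 1

We first check that $h\le0.3$. The function $0.3\Phi(x)-x\varphi(x)$ is positive for $x\le0$ and has derivative $(x^2-0.7)\varphi(x)$. At $x=\sqrt{0.7}$ its value exceeds $0.239-0.236>0$. It is therefore positive everywhere. Substituting $x=a/\tau_1$ and taking expectations gives $aG'(a)\le0.3\,G(a)$.

Fix $S$ with $j=|S|\ge d$, and apply Lemma 1 to $X_S$. Given these observations and their scales, each other loss is below $\alpha_S$ independently with probability $G(a)$, where

$$a=\frac{\alpha_S+w_S^\top\mu}{\sigma(w_S)}=a_0e^{-y/2},\qquad a_0=\frac{\alpha_S+w_S^\top\mu}{s(w_S)}.$$

The number $a_0$ is $\mathcal F$-measurable. So, conditionally on $\mathcal F$ and $A_S$, the density of $y$ is

$$f(y)\propto b_{j-d+1}(y)\,\Lambda(y)\,G(a_0e^{-y/2})^{n-j}.\tag{3}$$

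It follows that

$$\frac{d}{dy}\log\frac{f(y)}{\Lambda(y)\,b_{M-d+1}(y)}=\frac{M-j-(n-j)h(a)}2.\tag{4}$$

In case (a), the right side is nonnegative for all $y$, since $j\le K$ and $h\le0.3$. Thus $f/b_{M-d+1}$ is nondecreasing, and $\mathbb P(r\le t\mid\mathcal F,A_S)\le F_{M-d+1}(t)$. Average over $\mathcal F$ given $A_S$, multiply by $\mathbb P(A_S)$, and sum over $S$.

In case (b), put $a_1=G^{-1}(1-\gamma)>0$. Let $y_1=2\log(a_0/a_1)$ if $a_0>a_1$, and let $y_1=0$ otherwise. On $(0,y_1]$ we have $a\ge a_1$, so (4) is nonnegative. The event $y>y_1$ is exactly the event $V>\gamma$.

The second hypothesis of Lemma 2 follows from (3), because $(j-d+1)+(n-j)h(a)\le n+1$. Therefore

$$\mathbb P(r\le t\mid\mathcal F,A_S)\le F_{M-d+1}(t)+3np\,\mathbb P(V>\gamma\mid\mathcal F,A_S).$$

Average and sum as before, and apply Lemma 3. $\square$

### B.3. Proof of Theorem 2

Fix any $\Sigma_0$ and use the coordinates of Lemma 1 for it. Draw the sample under $\Sigma_0$, together with $d$ independent auxiliary observations from $\mathcal N(\mu,\Sigma_0)$. Almost surely, a unique map $T:(Y,Z)\mapsto(Y+T_1Z,T_2Z)$ sends the $l$th auxiliary observation to $(0,e_l)$ for every $l$, where $e_l$ is the $l$th coordinate vector.

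Run the given rule on $TX_1,\dots,TX_n$, and return $T^\top\hat w$. If all $n+d$ observations are transformed by a map $T'$ that fixes $1_p$ and $\mu$, then $T$ becomes $TT'^{-1}$. So, for each $S$, the new output is an invariant function of $X_S$ and the auxiliary observations.

Lemma 1 now applies with $j+d$ observations. Formula (3) holds with $b_{j+1}$, and (4) holds with $b_{M+1}$. The second hypothesis of Lemma 2 holds because $(j+1)+(n-j)h(a)\le n+1$. Lemma 3 applies conditionally on $T$. Both bounds thus hold for the new rule with $F_{M+1}$.

Given $T$, the transformed sample follows (2) with parameters $\mu$ and $T\Sigma_0T^\top$. The error of $\hat w$ under these parameters equals the error of $T^\top\hat w$ under $\Sigma_0$. Each inequality therefore holds for the original rule on average over $\Sigma=T\Sigma_0T^\top$, and hence for at least one $\Sigma$. $\square$

### B.4. Proof of Theorem 3

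**The conditional density.** Use the sets $A_S$ of Appendix A, with $K=\lfloor k\rfloor+p$. Put $j=|S|$ and $m=n-j$. The average $X_0$ of the observations outside $S$ has the form (2) with scale $m^{-1/2}$. It is independent of $X_S$ and of the residuals $X_i-X_0$, $i\notin S$.

Apply Lemma 1 to $(X_S,X_0)$. For iid standard normals $\xi_i$, define

$$\Psi_m(u)=\mathbb P\Big(\max_{i\le m}(\xi_i-\bar\xi)<u\Big).$$

The probability that all losses outside $S$ are below $\alpha_S$ is $\Psi_m(u)$, where

$$u=\frac{\alpha_S+w_S^\top X_0}{\sigma(w_S)}=u_0e^{-y/2}$$

and $u_0$ is $\mathcal F$-measurable. Only $u_0>0$ contributes. Formula (3) becomes

$$f(y)\propto b_{j-d+2}(y)\,\Lambda(y)\,\Psi_m(u_0e^{-y/2}).$$

Write $e_m(u)=u(\log\Psi_m)'(u)$. The value $\Psi_m(u)$ is the standard normal measure of a fixed $(m-1)$-dimensional simplex dilated by $u$. By a change of variables, $\Psi_m(u)/u^{m-1}$ is nonincreasing. Hence $e_m\le m-1$, which gives the second hypothesis of Lemma 2. The first hypothesis holds on any initial interval where $j+1+e_m(u)\le M$.

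**A bound on $e_m$.** Let $\vartheta=\varphi/\Phi$ and $\omega(a)=a+\vartheta(a)$. The function $\omega$ is strictly increasing. Differentiating $\Phi(a)^m=\mathbb E\Psi_m(a-\bar\xi)$ gives

$$m\vartheta(a)=\mathbb E\big[(\log\Psi_m)'(a-\bar\xi)\ \big|\ \max_i\xi_i<a\big].$$

Under this conditioning, $a-\bar\xi$ has mean $\omega(a)$ and variance at most $1/m$. Marginals of log-concave functions are log-concave [Prékopa (1973)], so $(\log\Psi_m)'$ is nonnegative and nonincreasing. For $m\delta^2>1$, Chebyshev's inequality now yields

$$e_m(\omega(a)+\delta)\le\frac{m\,(\omega(a)+\delta)\,\vartheta(a)}{1-1/(m\delta^2)}.$$

The right side decreases in $a$ on $[1,\infty)$, and $a_\beta>1$. Choose $a_1\in(1,a_\beta)$ close to $a_\beta$, and set $2\delta=\omega(a_\beta)-\omega(a_1)$. We have $K/n\to\eta$, $\omega(a_\beta)\vartheta(a_\beta)<1$ and

$$\eta+\beta\,\omega(a_\beta)\vartheta(a_\beta)=I_+(\beta).$$

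So, for large $n$, the inequality $j+1+e_m(u)\le M$ holds for all $j\le K$ and all $u\ge u_1:=\omega(a_\beta)-\delta$. As in B.2, Lemma 2 gives

$$\mathbb P(r\le t)\le F_{M-d+1}(t)+3np\,\mathbb P(\text{success},\ u<u_1).$$

**A bound on the last probability.** Let $P_n$ be the empirical law of $n$ iid points in $\mathbb R^p$ with law $P$. For $n>2(p+1)$, the Vapnik–Chervonenkis inequality [Devroye et al. (1996), Chapters 12 and 13] states that

$$\mathbb P\Big(\sup_{\text{half-spaces}}|P_n-P|>\delta'\Big)\le8\Big(\frac{en}{p+1}\Big)^{p+1}e^{-n\delta'^2/32}.\tag{5}$$

Since $p=o(n)$, this is exponentially small for fixed $\delta'$. Work on the complementary event.

Let $\hat a=(\hat\alpha+\hat w^\top\mu)/\sigma(\hat w)$. Let $\Phi_n(x)$ be the fraction of the standardized losses $-\hat w^\top(X_i-\mu)/\sigma(\hat w)$ that are below $x$. Then $\Phi_n(\hat a)\ge1-K/n$, so $\Phi(\hat a)\ge\beta-2\delta'$ for large $n$. For any $L>0$,

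$$u=\frac{\int_0^\infty\Phi_n(\hat a-x)\,dx}{\Phi_n(\hat a)}\ge\frac{\int_0^L\Phi(\hat a-x)\,dx-L\delta'}{\Phi(\hat a)+\delta'}.$$

By log-concavity of $\Phi$, the ratio $\int_0^L\Phi(a-x)\,dx/\Phi(a)$ increases in $a$. It tends to $\omega(a)$ as $L\to\infty$. Taking $L$ large and then $\delta'$ small gives $u\ge u_1$. The factor $3np$ is absorbed by decreasing $c$. $\square$

## Appendix C: Proofs of Results in Sec. 4

The Chernoff bounds for chi-square variables give an absolute $c>0$ such that

$$F_D\big((1-\varepsilon)d/D\big)\le2e^{-c\varepsilon^2d}\qquad(D\ge d,\ 0<\varepsilon<1).\tag{6}$$

Also, $F_D(t)$ increases with $D$, so Theorem 1 remains true when $M$ is increased.

### C.1. Proof of Theorem 4

**Part (a).** For normal returns, $h(a)=a\varphi(a)/\Phi(a)$ decreases on $[1,\infty)$. Since $\eta+\beta h(a_\beta)=I(\beta)$, a fixed $\gamma>\eta$ close enough to $\eta$ lets us take $M=(1+\varepsilon)nI(\beta)$ in Theorem 1(b). The error term is exponentially small in $n$. Apply (6), take a union bound over the $N=e^{o(p)}$ rules, and let $\varepsilon\downarrow0$.

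**A common form for (b) and (c).** In (b), fix a feasible target $R$ and let $w^*$ be the efficient portfolio in $\mathcal W_\mu$. In (c), let $w^*$ minimize the true CVaR, so that it too is efficient. Put

$$s=\sigma(w^*),\qquad a=a_\beta,\qquad\xi_i=-w^{*\top}(X_i-\mu)/s.$$

The $\xi_i$ are standard normal and independent of the vectors $Z_i\sim\mathcal N(0,I_d)$ of Lemma 1.

For (b), let $\ell(u)=a(u-a)^++\frac12((u-a)^+)^2$. Minimize $\sum_i\ell((R-w^\top X_i)/s)$ over $\mathcal W_\mu$. With $\theta=v/s$ and $x_i=-Z_i$, the criterion is

$$\mathcal L_n(\theta)=\frac1n\sum_i\ell(\xi_i+\theta^\top x_i).$$

Here $\ell'(u)=u1\{u>a\}$. So $\mathbb E\ell'(\xi)^2=I(\beta)$, and the population Hessian at zero is $H=I(\beta)I_d$.

For (c), let $\ell(u)=(u-a)^+$ and $\alpha^*=-w^{*\top}\mu+sa$. Write $w=w^*+t\,w^\circ+C_2^\top v$, where $w^\circ$ is the zero-cost, unit-mean direction of the frontier. The $t$ term is present only when $\mathcal W=\mathcal W_0$ and $d=p-2$. Put

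$$\theta=(\alpha-\alpha^*,t,v)/s,\qquad x_i=-(1,\,w^{\circ\top}X_i,\,Z_i).$$

Then SAA minimizes $\mathcal L_n(\theta)=\eta\theta_1+n^{-1}\sum_i\ell(\xi_i+\theta^\top x_i)$. The population Hessian is $H=\varphi(a)\mathbb E[xx^\top\mid\xi=a]$. It is block diagonal, with a fixed positive definite block of order one or two and the block $\varphi(a)I_d$. Here $\mathbb E\ell'(\xi)^2=\eta$.

In both cases the gradient $\nabla_n=\nabla\mathcal L_n(0)$ has mean zero, and $\|\nabla_n\|=O_P(\rho)$ for $\rho=\sqrt{p/n}$.

**Quadratic approximation.** We claim that, for each fixed $C$,

$$\sup_{\|\theta\|\le C\rho}\Big|\mathcal L_n(\theta)-\mathcal L_n(0)-\nabla_n^\top\theta-\tfrac12\theta^\top H\theta\Big|=o_P(\rho^2).\tag{7}$$

Fix $\theta$ with $\|\theta\|\le4C\rho$, and put $\Delta=\theta^\top x$. The remainder $\mathcal R=\ell(\xi+\Delta)-\ell(\xi)-\ell'(\xi)\Delta$ satisfies

$$0\le\mathcal R\le a|\Delta|\,1\{|\xi-a|\le|\Delta|\}+\Delta^2.$$

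Its mean is $\frac12\theta^\top H\theta+o(\rho^2)$. This holds uniformly in the dimension, because the mean depends on $v$ only through $\|v\|$.

Write $\Delta=\kappa(\xi-a)+\Delta'$, where $\Delta'$ is normal and independent of $\xi$. Both $|\kappa|$ and $(\mathbb E\Delta'^2)^{1/2}$ are $O(\rho)$. For large $n$, the event in the indicator implies $|\xi-a|\le2|\Delta'|$ and $|\Delta|\le2|\Delta'|$. Since $\xi$ has a bounded density,

$$\mathbb E\mathcal R^m\le m!\,(C'\rho)^{m+1},\qquad m\ge2.$$

By Bernstein's inequality, the sample average of $\mathcal R$ is within $\varepsilon\rho^2$ of its mean, except with probability $2e^{-c_\varepsilon n\rho}$. Because $n\rho/p\to\infty$, this holds simultaneously on an $\varepsilon\rho$-net of the ball of radius $4C\rho$ with $e^{O(p)}$ points.

The average remainder is convex and nonnegative. For $\varepsilon<C$, the convex hull of the net contains the ball of radius $3C\rho$. The remainder is thus $O(\rho^2)$ on that ball, and hence $O(\rho)$-Lipschitz on the ball of radius $2C\rho$. The implied constants do not depend on $p$ or $\varepsilon$. This proves (7).

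By convexity and (7), with probability tending to one a minimizer exists, and every minimizer satisfies $\hat\theta=-H^{-1}\nabla_n+o_P(\rho)$. Given the $\xi_i$, the $v$ block of $\nabla_n$ is centered normal with covariance $n^{-2}\sum_i\ell'(\xi_i)^2I_d$. Also $s(\hat w)/s\to1$ in probability. If $H_vI_d$ denotes the $v$ block of $H$, we obtain

$$r(\hat w)=(1+o_P(1))\,\frac dn\,\frac{\mathbb E\ell'(\xi)^2}{H_v^2}.$$

This gives the errors stated in (b) and (c). The ratio in (c) follows from (a) and Proposition 1.

**The rule in (b) is a tail rule.** We have $n^{-1}\sum_i(\hat\theta^\top x_i)^2=O_P(\rho^2)$, since the matrix of the $Z_i$ has operator norm $O_P(\sqrt n)$. Hence the fractions of standardized losses above $a$, and at or above $a$, both tend to $\eta$ in probability.

All minimizers share a vector of subgradients $q_i\in\partial\ell(\xi_i+\hat\theta^\top x_i)$ with $\sum_iq_iZ_i=0$. With probability tending to one, $q\ne0$, and its support then has more than $d$ elements. On that support the standardized loss equals $\max(a,q_i)$, so the minimizer is unique.

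Choose $K_n$ with $K_n/n\downarrow\eta$ slowly enough. Return the minimizer, with threshold $-R+sa$, when it is unique and at most $K_n$ losses reach the threshold. This rule succeeds with probability tending to one. Terms with losses strictly below the threshold vanish near the minimizer and are nonnegative elsewhere. The deletion argument of Appendix A therefore shows that it is an invariant tail rule. $\square$

### C.2. Proof of Theorem 5

**Lower bound.** The Student density satisfies $G'(xa)\ge x^{-\nu-1}G'(a)$ for $a>0$ and $x\ge1$. Integrating over $x$ gives $aG'(a)\le\nu(1-G(a))$. So the supremum in Theorem 1(b) is at most $\nu\gamma/(1-\gamma)$.

Take $K=\lfloor k\rfloor+p=o(n)$ and $\gamma=(1+\varepsilon)K/n$. For large $n$ we may use $M=(1+\nu+2\nu\varepsilon)K$. Moreover,

$$n\,\mathrm{kl}(K/n,\gamma)\ge K(\varepsilon-\log(1+\varepsilon)),$$

and $\log(npN)=o(K)$. Since $M-d+1=(1+O(\varepsilon))((\nu+1)k+\nu p)$, the bound follows from Proposition 1, (6) and a union bound. In particular, the error cannot tend to zero unless $p/k\to0$.

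**Consistency of SAA when $p=o(k)$.** On $\mathcal W_\mu$, the losses of $w$ are $-R+\sigma(w)\tau_iu^\top g_i$ for a unit vector $u=u(w)$. Let $\hat C(u)$ be the sample CVaR of the numbers $\tau_iu^\top g_i$. Let $N_u(x)$ count those that exceed $x$, and put $a_n=G^{-1}(\beta)$. For a standard normal $\xi$ and a constant $A>0$, the Student law has

$$\mathbb P(\tau>x)\sim Ax^{-\nu},\qquad 1-G(x)\sim A\,\mathbb E(\xi^+)^\nu x^{-\nu},\qquad c_\beta\sim\frac{\nu}{\nu-1}a_n.$$

Fix $x,\delta>0$, and let $J=\{i:\tau_i>\delta a_n\}$. Then $|J|/k$ converges in probability to a positive constant. Given $J$, the vectors $\tau_ig_i$, $i\in J$, are iid. Applying (5) to them gives, uniformly in $u$,

$$\frac{N_u(xa_n)}k\ge\frac{\mathbb P(\tau\xi>xa_n,\ \tau>\delta a_n)}\eta-o_P(1).$$

On $0<\xi\le x/\delta$, the first condition in this probability implies the second. By Fatou's lemma, the lower limit of the fraction on the right is therefore at least

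$$x^{-\nu}\,\frac{\mathbb E[\xi^\nu;\ 0<\xi\le x/\delta]}{\mathbb E(\xi^+)^\nu}.$$

Letting $\delta\downarrow0$ gives $\inf_uN_u(xa_n)/k\ge x^{-\nu}-o_P(1)$ for each $x>0$. In particular, $\inf_uN_u(0)\ge k$ with probability tending to one. On this event, uniformly in $u$,

$$\hat C(u)=\int_0^\infty\min\{1,N_u(x)/k\}\,dx\ge a_n\Big(\int_0^\infty\min\{1,x^{-\nu}\}\,dx-o_P(1)\Big)=(1-o_P(1))\,c_\beta.$$

The sample objective is then coercive, so it has a minimizer.

For the direction $u^*$ of the true optimum $w^*$,

$$\hat C(u^*)\le a_n+\frac1k\sum_i(\tau_iu^{*\top}g_i-a_n)^+.$$

The right side has mean $c_\beta$, and it has variance $O(a_n^2/k)$ because $\nu>2$. Comparing the sample objectives of $\hat w_\infty$ and $w^*$ gives $\sigma(\hat w_\infty)\le(1+o_P(1))\sigma(w^*)$. Hence $r(\hat w_\infty)\to0$ in probability. $\square$
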